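# A Short Proof of Sparsity and Error Bounds for Learning with Empirical Features

Claude

*Autonomous unpublished manuscript*

**Abstract**

The main theorem of Guo and Zhou on ℓ¹-regularized regression with empirical features is given a short proof. A single operator estimate, obtained from Hölder's inequality, yields the sparsity of the output function and controls the part of the regression function that is discarded. The remaining error is bounded one coefficient at a time. All regularity exponents are treated together, with no use of the Hoffman–Wielandt inequality or of perturbation bounds for operator powers. The hypotheses and their constants are unchanged, and the conclusion is stronger: three of the four terms in the original error bound can be deleted.

**Keywords:** learning theory, sparsity, empirical features, soft thresholding, interpolation inequality

## 1 Introduction

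We revisit a *learning algorithm* of Guo and Zhou [9], an ℓ¹ version of the kernel projection machine [2]. They showed that its output is sparse and converges to the regression function, even when that function has no sparse representation. Our purpose is to give a simpler proof of this result.

Let $X$ be a compact metric space and $\rho$ a Borel probability measure on $X\times\mathbb R$, with marginal $\rho_X$ and with $|y|\le M$ almost surely. The *regression function* $f_\rho(x)=\mathbb E(y\mid x)$ is to be estimated from an independent sample $\mathbf z=\{(x_j,y_j)\}_{j=1}^m$. Fix a Mercer kernel $K$ on $X$ with reproducing kernel Hilbert space $(\mathcal H_K,\langle\cdot,\cdot\rangle,\|\cdot\|_K)$. Put $K_x=K(\cdot,x)$ and $\kappa=\sup_x\sqrt{K(x,x)}$. The operator norm on $\mathcal H_K$ is written $\|\cdot\|$.

The *integral operator* and the *empirical operator*,
$$
L_Kf=\int_X f(x)K_x\,d\rho_X(x),\qquad L_K^{\mathbf x}f=\frac1m\sum_{j=1}^m f(x_j)K_{x_j},
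$$
are compact, self-adjoint and positive on $\mathcal H_K$. Let $\{(\lambda_i,\phi_i)\}$ and $\{(\lambda_i^{\mathbf x},\phi_i^{\mathbf x})\}$ be their eigensystems, each with nonincreasing eigenvalues and an orthonormal basis of eigenfunctions. (In finite dimension the indices stop at $\dim\mathcal H_K$.) The $\phi_i^{\mathbf x}$ are the *empirical features*, and $\lambda_i^{\mathbf x}=0$ for $i>m$. As in [9], the regularity assumption is
$$
f_\rho=L_K^rg_\rho\qquad\text{with } r>0,\ g_\rho\in\mathcal H_K. \tag{1}
$$

Given $\gamma>0$, the algorithm returns $f_\gamma^{\mathbf z}=\sum_{i=1}^m c_i\phi_i^{\mathbf x}$, where
$$
(c_i)_{i=1}^m=\arg\min_{w\in\mathbb R^m}\left\{\frac1m\sum_{j=1}^m\Big(\sum_{i=1}^m w_i\phi_i^{\mathbf x}(x_j)-y_j\Big)^2+\gamma\sum_{i=1}^m|w_i|\right\}. \tag{2}
$$
We set $c_i=0$ for $i>m$. Throughout, $0<\delta<1$ and
$$
\ell=\log\frac4\delta>1,\qquad G=\|g_\rho\|_K,\qquad C_{K,\rho}=8\kappa^2G\,(\lambda_1^r+2^{4r}\kappa^{2r})+16M\kappa .
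$$

The general result is Theorem 3 in Section 2. We first state what it gives for two standard kinds of eigenvalue decay.

**Theorem 1.** *Assume (1), and let $D_1i^{-\alpha_1}\le\lambda_i\le D_2i^{-\alpha_2}$ for all $i$, where $D_1,D_2>0$ and $0<\alpha_2\le\alpha_1$. Take*
$$
\gamma=\big(2^{1+2r}D_2^{1+r}G+C_{K,\rho}\,\ell^{1+r}\big)/\sqrt m. \tag{3}
$$
*With confidence $1-\delta$, we have $c_i=0$ for all $i\ge m^{1/(2\alpha_2(1+r))}$, and*
$$
\|f_\gamma^{\mathbf z}-f_\rho\|_K\le C_1\,\ell^{1+r}\,m^{-\frac{2\alpha_2r-1-2(\alpha_1-\alpha_2)}{4\alpha_2(1+r)}}, \tag{4}
$$
*where $C_1$ depends on neither $m$ nor $\delta$.*

**Theorem 2.** *Assume (1), and let $D_1\beta_1^{-i}\le\lambda_i\le D_2\beta_2^{-i}$ for all $i$, where $D_1,D_2>0$ and $1<\beta_2\le\beta_1$. Take $\gamma$ as in (3). With confidence $1-\delta$, we have $c_i=0$ for all $i\ge\frac{\log(m+1)}{2(1+r)\log\beta_2}$, and*
$$
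\|f_\gamma^{\mathbf z}-f_\rho\|_K\le C_2\,\ell^{1+r}\,m^{-\frac{r-\log(\beta_1/\beta_2)/\log\beta_2}{2(1+r)}}, \tag{5}
$$
*where $C_2$ depends on neither $m$ nor $\delta$.*

**Remark 1.** These statements contain Theorems 2 and 3 of [9]. The bound there that corresponds to (5) has an additional factor $\sqrt{\log(m+1)}$.

Both theorems are derived in Section 6.

## 2 General Analysis

The main theorem of [9] is the error bound in its Theorem 4, which is accompanied by the sparsity statement in its Theorem 5. We prove both in the following form.

**Theorem 3.** *Assume (1). Let $p\in\mathbb N$ and*
$$
\gamma\ \ge\ 2^{1+2r}G\lambda_p^{1+r}+C_{K,\rho}\frac{\ell^{1+r}}{\sqrt m}. \tag{6}
$$
*With confidence $1-\delta$, we have both*
$$
c_i=0\qquad\text{for all } i\ge p \tag{7}
$$
*and, provided $\lambda_p>0$,*
$$
\|f_\gamma^{\mathbf z}-f_\rho\|_K\le\gamma\Big(\sum_{i=1}^p\lambda_i^{-2}\Big)^{1/2}\le\frac{\sqrt p\,\gamma}{\lambda_p}. \tag{8}
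$$

Condition (6) is exactly condition (13) of [9]. The conclusions there, for $p\le m$, are that $c_i=0$ for $i>p$ and that
$$
\|f_\gamma^{\mathbf z}-f_\rho\|_K\le G\lambda_p^r+\frac{\sqrt{2p}\,\gamma}{\lambda_p}+\frac{C_3\,\ell}{\lambda_p\sqrt m}+C_4\lambda_p^{\min\{r-1,0\}}\Big(\sum_{i>p}\lambda_i^{\max\{2r,2\}}\Big)^{1/2}, \tag{9}
$$
with explicit constants $C_3,C_4\ge0$. This bound also needs $\lambda_p>0$. Its second term alone exceeds the right-hand side of (8), so (8) implies (9).

Section 3 solves problem (2). Section 4 proves (7), and Section 5 proves (8).

## 3 The Coefficients and Their Shrinkage

We begin with the soft-thresholding formula for orthogonal regressors [13], which is Theorem 1 of [9]. Put
$$
a_i=\langle f_\rho,\phi_i^{\mathbf x}\rangle,\qquad b_i=\frac1m\sum_{j=1}^m y_j\phi_i^{\mathbf x}(x_j),\qquad \xi=\frac1m\sum_{j=1}^m\big(y_j-f_\rho(x_j)\big)K_{x_j}.
$$
The reproducing property gives $b_i=\langle L_K^{\mathbf x}f_\rho+\xi,\phi_i^{\mathbf x}\rangle$, so
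$$
|b_i-\lambda_i^{\mathbf x}a_i|\le\|\xi\|_K. \tag{10}
$$
It also gives $\frac1m\sum_j f(x_j)^2=\langle L_K^{\mathbf x}f,f\rangle$ for $f\in\mathcal H_K$. Hence $b_i=0$ whenever $\lambda_i^{\mathbf x}=0$, and the objective in (2) is a constant plus $\sum_{i\le m}(\lambda_i^{\mathbf x}w_i^2-2b_iw_i+\gamma|w_i|)$. Minimizing each summand, we get for every $i$
$$
c_i=\begin{cases}0,&\text{if }|b_i|\le\gamma/2,\\[2pt] \big(b_i-\frac\gamma2\operatorname{sgn}b_i\big)/\lambda_i^{\mathbf x},&\text{if }|b_i|>\gamma/2.\end{cases} \tag{11}
$$

When the threshold dominates the noise, each estimated coefficient lies between zero and the true one. This is the shrinkage property used by Donoho [6].

**Lemma 1.** *If $\|\xi\|_K\le\gamma/2$, then for every $i$,*
$$
|c_i-a_i|\le|a_i|\qquad\text{and}\qquad\lambda_i^{\mathbf x}|c_i-a_i|\le\frac\gamma2+\|\xi\|_K .
$$

*Proof.* If $c_i>0$, then $\lambda_i^{\mathbf x}>0$ and $\lambda_i^{\mathbf x}c_i=b_i-\gamma/2\le\lambda_i^{\mathbf x}a_i$ by (10), so $0<c_i\le a_i$. Likewise $c_i<0$ implies $a_i\le c_i<0$. This gives the first inequality, which is trivial when $c_i=0$. The second follows from (10), since $|\lambda_i^{\mathbf x}c_i-b_i|\le\gamma/2$ by (11). □

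## 4 Analysis for Sparsity

Probability enters only through a standard estimate for sample means (see, e.g., [12]), whose proof we include. Set
$$
\varepsilon=\frac{4\kappa^2\ell}{\sqrt m},\qquad \eta=\frac{8M\kappa\,\ell}{\sqrt m}.
$$

**Lemma 2.** *With confidence $1-\delta$,*
$$
\|\xi\|_K\le\eta,\qquad\|L_K-L_K^{\mathbf x}\|\le\varepsilon,\qquad\sup_i|\lambda_i-\lambda_i^{\mathbf x}|\le\varepsilon. \tag{12}
$$

*Proof.* We use McDiarmid's inequality [11]: if a function $F$ of $m$ independent variables changes by at most $d$ when any one variable is changed, then $\mathbb P(F>\mathbb EF+s)\le\exp(-2s^2/(md^2))$ for $s>0$.

Let $\zeta_1,\dots,\zeta_m$ be i.i.d. in a separable Hilbert space with norms at most $B$, and let $F$ be the norm of $\frac1m\sum_j\zeta_j-\mathbb E\zeta_1$. Then $\mathbb EF\le(\mathbb EF^2)^{1/2}\le B/\sqrt m$. Taking $d=2B/m$ and $s=3B\ell/\sqrt m$ gives
$$
\mathbb P\big(F>4B\ell/\sqrt m\big)\le e^{-9\ell^2/2}\le\delta/4 .
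$$
Apply this first to $\zeta_j=(y_j-f_\rho(x_j))K_{x_j}$, with mean $0$ and $B=2M\kappa$. Then apply it to $\zeta_j=\langle\cdot,K_{x_j}\rangle K_{x_j}$ in the space of Hilbert–Schmidt operators, with mean $L_K$ and $B=\kappa^2$. The Hilbert–Schmidt norm dominates the operator norm, so the first two bounds follow.

The third bound (Weyl's inequality) follows from the second by the formula $\lambda_i=\max_{\dim V=i}\min_{u\in V,\,\|u\|_K=1}\langle L_Ku,u\rangle$ and its analogue for $L_K^{\mathbf x}$. □

The next lemma is the key step. The idea is to bound $\|L_K^{1+r}Q\|$ both from below and from above in terms of $\|L_K^rQ\|$.

**Lemma 3.** *Let $Q$ be the orthogonal projection onto the closed span of $\{\phi_i^{\mathbf x}\}_{i\ge p}$. If $\mu\ge\lambda_p^{\mathbf x}$ and $\|L_K-L_K^{\mathbf x}\|\le\varepsilon$, then*
$$
\mu\|L_K^rQ\|\le\max\{2^r\mu^{1+r},\ \lambda_1^r\varepsilon\}.
$$

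*Proof.* Put $t=\|L_K^rQ\|$. For $u=\sum_ju_j\phi_j$ with $\|u\|_K\le1$, Hölder's inequality gives
$$
\sum_j\lambda_j^{2r}u_j^2\le\Big(\sum_j\lambda_j^{2(1+r)}u_j^2\Big)^{r/(1+r)} .
$$
Taking $u=Qv$ and the supremum over $\|v\|_K\le1$, we get $t^{1+1/r}\le\|L_K^{1+r}Q\|$. The operator $L_K^{\mathbf x}Q=QL_K^{\mathbf x}Q$ has norm at most $\mu$, so
$$
t^{1+1/r}\le\|L_K^{1+r}Q\|=\big\|(L_K^rQ)(L_K^{\mathbf x}Q)+L_K^r(L_K-L_K^{\mathbf x})Q\big\|\le\mu t+\lambda_1^r\varepsilon. \tag{13}
$$
If $\mu t>\lambda_1^r\varepsilon$, then (13) gives $t^{1+1/r}<2\mu t$. Hence $t<(2\mu)^r$ and $\mu t<2^r\mu^{1+r}$. □

*Proof of (7).* Fix a sample satisfying (12) and put $\mu=\lambda_p+\varepsilon\ge\lambda_p^{\mathbf x}$. We first rewrite the hypothesis. Since $\ell\ge1$ and $m\ge1$, a term-by-term comparison with the definition of $C_{K,\rho}$ gives
$$
G\lambda_1^r\varepsilon+4^rG\varepsilon^{1+r}+\eta\le\frac{C_{K,\rho}\,\ell^{1+r}}{2\sqrt m}. \tag{14}
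$$
By convexity, $2^r\mu^{1+r}\le4^r(\lambda_p^{1+r}+\varepsilon^{1+r})$. So (6) implies
$$
2^rG\mu^{1+r}+G\lambda_1^r\varepsilon+\eta\le\frac\gamma2. \tag{15}
$$

By (1), $\|Qf_\rho\|_K\le G\|QL_K^r\|=G\|L_K^rQ\|$. Lemma 3 and (15) therefore yield
$$
\mu\|Qf_\rho\|_K+\eta\le\frac\gamma2. \tag{16}
$$
For $i\ge p$ we have $\lambda_i^{\mathbf x}\le\mu$ and $|a_i|\le\|Qf_\rho\|_K$. Thus $|b_i|\le\gamma/2$ by (10) and (16), and $c_i=0$ by (11). □

## 5 Error Analysis

*Proof of (8).* Keep the same sample. By (15), $\|\xi\|_K\le\eta\le\gamma/2$, so Lemma 1 applies. Also $|a_i|\le\|f_\rho\|_K\le G\lambda_1^r$. Using (12), Lemma 1 and (15) in turn, we find for every $i$ that
$$
\lambda_i|c_i-a_i|\le\lambda_i^{\mathbf x}|c_i-a_i|+\varepsilon|c_i-a_i|\le\frac\gamma2+\eta+G\lambda_1^r\varepsilon\le\gamma. \tag{17}
$$
Expand the error in the basis $\{\phi_i^{\mathbf x}\}$. By (7), (16), (17) and $\mu\ge\lambda_p$,
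$$
\|f_\gamma^{\mathbf z}-f_\rho\|_K^2=\sum_{i<p}(c_i-a_i)^2+\|Qf_\rho\|_K^2\le\sum_{i<p}\frac{\gamma^2}{\lambda_i^2}+\frac{\gamma^2}{4\lambda_p^2}.
$$
This gives (8) and completes the proof of Theorem 3. □

## 6 Sparsity and Learning Rates under Eigenvalue Decay

It remains to choose $p$. The parameter (3) satisfies (6) as soon as $\lambda_p^{1+r}\le D_2^{1+r}/\sqrt m$. It also satisfies $\gamma\le C_0\ell^{1+r}/\sqrt m$ with $C_0=2^{1+2r}D_2^{1+r}G+C_{K,\rho}$.

*Proof of Theorem 1.* Take $p=\lceil m^{1/(2\alpha_2(1+r))}\rceil$. Then $\lambda_p^{1+r}\le D_2^{1+r}/\sqrt m$, so Theorem 3 applies and gives the stated sparsity. Since $p\le2m^{1/(2\alpha_2(1+r))}$, it also gives
$$
\|f_\gamma^{\mathbf z}-f_\rho\|_K\le\frac{\gamma\,p^{\alpha_1+1/2}}{D_1}\le\frac{2^{\alpha_1+1/2}C_0}{D_1}\,\ell^{1+r}\,m^{-\frac12+\frac{2\alpha_1+1}{4\alpha_2(1+r)}},
$$
which is (4). □

*Proof of Theorem 2.* Take $p=\big\lceil\frac{\log(m+1)}{2(1+r)\log\beta_2}\big\rceil$. Again $\lambda_p^{1+r}\le D_2^{1+r}/\sqrt m$, and Theorem 3 gives the stated sparsity. With $\theta=\frac{\log\beta_1}{2(1+r)\log\beta_2}$ we have $\beta_1^p\le\beta_1(2m)^\theta$. Bounding the sum in (8) by a geometric series, we obtain
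$$
\|f_\gamma^{\mathbf z}-f_\rho\|_K\le\frac{\gamma\,\beta_1^{p+1}}{D_1\sqrt{\beta_1^2-1}}\le\frac{2^\theta\beta_1^2C_0}{D_1\sqrt{\beta_1^2-1}}\,\ell^{1+r}\,m^{\theta-\frac12},
$$
which is (5). □

## 7 Further Remarks and Discussion

The closest earlier argument is that of [9], from which we keep formula (11), the noise vector $\xi$ and the expansion of the error in empirical features. That argument writes $\|L_K-L_K^{\mathbf x}\|_{\mathrm{HS}}^2$ as a double sum over the two eigenbases and splits the sum once to obtain sparsity. For the error it introduces a random index set, splits $f_\rho$ in the population basis, applies the Hoffman–Wielandt inequality in infinite dimensions, and treats $r\ge1$ and $r<1$ separately. Here (13) and (17) replace these steps, and the single bound (16) serves for both sparsity and error. The work [9] was later extended to concave regularizers in [8] and to thresholded spectral algorithms in [10]. We do not treat those extensions.

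Quantities like $\|Qf_\rho\|_K$ also arise in the bias of spectral cut-off. They are usually controlled by comparing $L_K^r$ with $(L_K^{\mathbf x})^r$, through operator monotonicity for $r\le1$ and a separate Lipschitz estimate for $r>1$; see [1, 3, 5]. Wahl [14, proof of Proposition 3] bounds such a quantity through the excess risk of principal component analysis, again with two ranges of exponents. Lemma 3 never takes a power of $L_K^{\mathbf x}$. Its ingredients are classical. The Hölder step is the interpolation inequality of regularization theory [7], and working with the residual $(L_K-L_K^{\mathbf x})Q$ of an invariant subspace is familiar from Davis and Kahan [4]. We do not know of an earlier use of their combination (13) for this problem.

Finally, the proof shows that the index at which the error is split need not be the one that governs sparsity.

**Proposition 1.** *Assume (1) and $\gamma\ge C_{K,\rho}\ell^{1+r}/\sqrt m$. With confidence $1-\delta$, for every $q$ with $\lambda_q>0$,*
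$$
\|f_\gamma^{\mathbf z}-f_\rho\|_K\le4^rG\lambda_q^r+\gamma\Big(\sum_{i=1}^q\lambda_i^{-2}\Big)^{1/2}.
$$

*Proof.* Fix a sample satisfying (12). By (14), $G\lambda_1^r\varepsilon+\eta\le\gamma/2$, which is all that Lemma 1 and (17) require of $\gamma$. Lemma 3 with index $q$ and $\mu=\lambda_q+\varepsilon$, followed by convexity and (14), gives
$$
\lambda_q\Big(\sum_{i\ge q}a_i^2\Big)^{1/2}\le4^rG\lambda_q^{1+r}+\frac\gamma2 .
$$
Use (17) for $i<q$ and $|c_i-a_i|\le|a_i|$ for $i\ge q$. The squared error is then at most $\sum_{i<q}(\gamma/\lambda_i)^2+(\gamma/\lambda_q+4^rG\lambda_q^r)^2$, and the triangle inequality in $\mathbb R^q$ finishes the proof. □

In the setting of Theorem 1, with the same $\gamma$, take $q=\lceil m^{1/N}\rceil$ where $N=2\alpha_1+2\alpha_2r+1$. Proposition 1 then gives an error of order $\ell^{1+r}m^{-\alpha_2r/N}$, which tends to zero for every $r>0$. This improves (4), because $\alpha_2r/N=\frac12-\frac{2\alpha_1+1}{2N}$ and $N>2\alpha_2(1+r)$. We do not claim that this rate is optimal, or that it improves on those of [8, 10].
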